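# Exact Optimal Designs for the Third-Order Reserve: Equiangular Lines Break the Least-Squares Tie

Claude

*Autonomous unpublished manuscript*

**Abstract.** With symmetric non-Gaussian errors, a cubic function of the residuals improves on ordinary least squares (OLS). Zabolotnii (2026) showed that, asymptotically, this reserve cannot change the optimal design unless the error shape varies with the regressor. We show that with $N$ runs and $p$ parameters it distinguishes between designs even for i.i.d. errors. Among designs with equal leverages, which include all those attaining the $D$-optimal information matrix, we give a lower bound on the generalised and total variance, relative to OLS, of every equivariant cubic estimator. It holds whenever the excess kurtosis satisfies $\gamma_4\ge-6/5$, hence for all symmetric unimodal laws with six moments. For $\gamma_4\ne0$ it is attained precisely by equiangular tight frames, and on them by one scoring step of the Polynomial Maximization Method. The bound fails for $\gamma_4<-4/3$, which is the exact threshold when $N\le2p$. Equiangular optimal designs also beat all designs with unequal leverages if $N/p$ is large or the law is near Gaussian. The advantage over replication persists when $p$ grows in proportion to $N$.

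## 1 Introduction

In linear regression with symmetric errors, OLS is best among linear unbiased estimators but can usually be improved by nonlinear ones. The degree-three Polynomial Maximization Method (PMM) of Kunchenko [11] multiplies the asymptotic covariance by

$$g_3=1-\frac{\gamma_4^2}{6+9\gamma_4+\gamma_6},\tag{1}$$

where $\gamma_4,\gamma_6$ are standardised cumulants of the error. The saving $1-g_3$ is called the third-order reserve.

Zabolotnii [19] built a design theory for this reserve. His degeneracy dichotomy states that a constant error shape only rescales the information matrix, so the OLS-optimal designs remain optimal. That theory fixes the support and lets the number of replicates at every point grow. Remark 1 of [19] sets aside designs with many points and few replicates.

Many exact designs can share the optimal information matrix, and the dichotomy treats them as equivalent. This paper asks whether they leave the same reserve in their residuals, and if not, which leaves the most. Consider three parameters, six runs and regressors in the unit ball. Running each coordinate axis twice is OLS-optimal, and so is running each of the six diagonals of an icosahedron once. Under Laplace errors the first design has no reserve. On the second, a cubic estimator reduces every variance by exactly $1/16$, and no OLS-optimal design does better.

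**Contributions.**

- We compute the exact covariance of the best equivariant cubic estimator on equiangular and on replicated designs (Proposition 1). On an equiangular design it is the OLS covariance times
$$g_*=1-\gamma_4^2\Big/\Big\{\frac{6N^2(N-1)}{(N-p)^2(N-p-1)}+\frac{9N}{N-p}\,\gamma_4+\gamma_6\Big\}.$$
- We prove that no design with equal leverages improves on $g_*$ in determinant or trace when $\gamma_4\ge-6/5$, for any $N$ and $p$. The loss of any other design is comparable to its squared departure from equiangularity (Theorem 1). Some condition on the kurtosis is necessary (Proposition 2).
- We remove the restriction to equal leverages when $N/p$ is large or the law is near Gaussian (Theorem 2).
- We find the best attainable reserve when $p/N$ has a positive limit, and characterise the design sequences that attain it (Corollary 2). We also treat every degree to leading order near the Gaussian law (Proposition 3).

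**Positioning.** The estimators studied here are the regression form of Kagan's polynomial Pitman estimators; see [9, Section 7]. Finite-sample polynomial improvements of OLS on a given design go back to Anderson [1] and Gnot et al. [6], and are reviewed in [12]. Entrywise powers of the residual projection are classical in the estimation of cumulants [2, 14]. We know of no earlier optimisation of a design for the exact risk of cubic estimators.

Equiangular tight frames are the equality case of Welch's bound [17]. The closest geometric result is due to Haikin, Zamir and Gavish [7], who show that these frames minimise the fourth spectral moment of a random subframe. The condition in Corollary 2 also appears in their work. Their functional is a polynomial in the Gram matrix. Ours is the value of an optimisation over cubic forms, and the main difficulty is to control it when $\gamma_4<0$.

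## 2 Background

### 2.1 Polynomial estimators in finite samples

Let $\mathbf y=\mathbf F\boldsymbol\theta+\sigma\mathbf e$, where the $N\times p$ matrix $\mathbf F$ has rows $\mathbf f(x_i)^\top$ and rank $p\le N-2$. The $e_i$ are i.i.d. and symmetric, with unit variance and finite sixth moment. As in [19], their law is not concentrated on three or fewer points. Hence

$$\nu_2=\mathbb E(e^2-1)^2=2+\gamma_4,\qquad \nu_3=\mathbb E\{e^3-(3+\gamma_4)e\}^2=6+9\gamma_4+\gamma_6-\gamma_4^2$$

are positive. A symmetric unimodal law is a scale mixture of centred uniform laws, so it has $\gamma_4\ge-6/5$.

Put $\mathbf U=\mathbf F(\mathbf F^\top\mathbf F)^{-1/2}$, with rows $u_i\in\mathbb R^p$. The hat matrix is $\mathbf H=\mathbf U\mathbf U^\top$, the residual projection is $\mathbf Q=\mathbf I-\mathbf H$, and $\mathbf r=\mathbf Q\mathbf y$. The symbol $\circ$ denotes entrywise products and powers.

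An estimator is *equivariant* if adding $\mathbf F\mathbf b$ to $\mathbf y$ adds $\mathbf b$ to it. The equivariant polynomials of degree at most $S$ are the estimators $\hat{\boldsymbol\theta}_{\rm OLS}+P(\mathbf r)$ with $\deg P\le S$. If $\mathbb Ee^{2S}<\infty$, orthogonal projection gives one, $\hat{\boldsymbol\theta}_S$, whose mean squared error matrix is smallest in the Loewner order. By symmetry its $P$ can be taken odd, so it is unbiased. Its coefficients depend on $\sigma$ and on the cumulants, which we treat as known.

### 2.2 Optimal, equileverage and equiangular designs

Let $\mathbf f$ be continuous on a compact region, and let $\mathbf M_*$ be the information matrix of a $D$-optimal approximate design. We call an exact design *OLS-optimal* if $\mathbf F^\top\mathbf F=N\mathbf M_*$. Write

$$h=\frac pN,\qquad q=1-h,\qquad \mu=\frac{hq}{N-1},\qquad \ell=q^2-\mu,\qquad \lambda=q\ell .$$

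The equivalence theorem [10] gives $\mathbf f(x)^\top\mathbf M_*^{-1}\mathbf f(x)\le p$ everywhere. An OLS-optimal design is therefore *equileverage*: $H_{ii}=h$ for all $i$.

In an equileverage design $\sum_{j\ne i}H_{ij}^2=hq$, so the off-diagonal entries $H_{ij}^2$ have mean $\mu$. Their dispersion is

$$\Delta=\sum_{i\ne j}(H_{ij}^2-\mu)^2 .$$

An equileverage design is *equiangular* if $\Delta=0$, that is, if the $u_i$ form an equiangular tight frame. Such frames exist, for example, for $(N,p)=(6,3),(14,7),(16,6),(28,7),(126,21)$ [13], and with $N/p$ arbitrarily large [5]. A design is *replicated* if it runs each of $p$ points $N/p$ times.

## 3 The exact reduction matrix

**Definition 1 (Reduction matrix).** The degree-$S$ reduction matrix of a design is

$$\mathbf G_S=\sigma^{-2}(\mathbf F^\top\mathbf F)^{1/2}\,\mathrm{Cov}(\hat{\boldsymbol\theta}_S)\,(\mathbf F^\top\mathbf F)^{1/2}\preceq\mathbf I .$$

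We write $\mathbf G=\mathbf G_3$.

Cubic forms in the residuals correspond to the space $\mathcal T$ of symmetric real arrays $(T_{ijk})$ satisfying

$$\sum_kH_{lk}T_{ijk}=0\quad\text{for all }i,j,l.\tag{2}$$

Let $\mathcal T^p$ denote the same space with entries in $\mathbb R^p$. On either space put

$$\Sigma_3(T)=\sum_{i,j,k}|T_{ijk}|^2,\qquad \Sigma_2(T)=\sum_{i,k}|T_{iik}|^2,\qquad \Sigma_1(T)=\sum_i|T_{iii}|^2 .$$

Write $\sum'$ for a sum over distinct $i,j,k$, and define

$$\begin{aligned}\mathcal V(T)&=6{\sum}'|T_{ijk}|^2+9\nu_2\sum_{i\ne k}|T_{iik}|^2+\nu_3\sum_i|T_{iii}|^2\\&=6\Sigma_3+9\gamma_4\Sigma_2+(\gamma_6-\gamma_4^2)\Sigma_1 .\end{aligned}$$

Then $\mathcal V\ge m\Sigma_3$, where $m=\min(6,3\nu_2,\nu_3)>0$. For $T\in\mathcal T^p$ let $\tau(T)=\sum_i\langle u_i,T_{iii}\rangle$.

**Lemma 1 (Variational form).** *For every design and every $z\in\mathbb R^p$,*

$$z^\top\mathbf Gz=\min_{T\in\mathcal T}\Big\{\Big|z+\gamma_4\sum_iT_{iii}u_i\Big|^2+\mathcal V(T)\Big\},\tag{3}$$

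$$z^\top\mathbf G^{-1}z=|z|^2+\gamma_4^2\max_{T\in\mathcal T}\Big\{2\sum_iT_{iii}\langle z,u_i\rangle-\mathcal V(T)\Big\}.\tag{4}$$

*Proof.* For an odd cubic equivariant estimator, $\sigma^{-1}z^\top(\mathbf F^\top\mathbf F)^{1/2}(\hat{\boldsymbol\theta}-\boldsymbol\theta)$ equals $(\mathbf Uz+v)^\top\mathbf e+\sum T_{ijk}e_ie_je_k$, with $v\in\ker\mathbf H$ and $T\in\mathcal T$ arbitrary. The cubic form equals

$${\sum}'T_{ijk}e_ie_je_k+3\sum_{i\ne k}T_{iik}(e_i^2-1)e_k+\sum_iT_{iii}\{e_i^3-(3+\gamma_4)e_i\}+\sum_k\Big(3\sum_iT_{iik}+\gamma_4T_{kkk}\Big)e_k .$$

The first three sums are orthogonal to each other and to all linear forms, and their total variance is $\mathcal V(T)$. By (2), the vector $(\sum_iT_{iik})_k$ lies in $\ker\mathbf H$. Minimising over $v$ removes the component of the linear coefficient in $\ker\mathbf H$ and leaves $\mathbf U(z+\gamma_4\sum_iT_{iii}u_i)$. This proves (3), and shows that $\mathbf G\succ0$.

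For (4), insert (3) in $z^\top\mathbf G^{-1}z=\max_w(2z^\top w-w^\top\mathbf Gw)$, maximise first over $w$, and rescale $T$. ∎

For $0\le t\le q^2$ define

$$D(t)=6+t(9\gamma_4+q\gamma_6),\qquad K(t)=D(t)-qt\gamma_4^2,\qquad g(t)=\frac{K(t)}{D(t)} .$$

The number $K(t)$ is a convex combination of $6$, $3\nu_2$ and $\nu_3$, with weights $1-3t+2qt$, $3ht$ and $qt$. Hence $D(t)\ge K(t)\ge m$. If $\gamma_4\ne0$, then $g$ is strictly decreasing. We write $D=D(\ell)$, $K=K(\ell)$ and $g_*=g(\ell)$; this is the constant of the Introduction.

The array that corresponds to cubing the residuals is

$$R_{ijk}=\sum_lQ_{il}Q_{jl}Q_{kl}\,u_l .$$

It lies in $\mathcal T^p$. By (2), every $T\in\mathcal T^p$ satisfies

$$\sum_{i,j,k}\langle R_{ijk},T_{ijk}\rangle=\sum_{i,k}\langle Q_{ik}u_i,T_{iik}\rangle=\tau(T).\tag{5}$$

**Proposition 1 (Equiangular and replicated designs).** *Let $t=\ell$ for an equiangular design, and $t=q-h$ for a replicated design. Then $\mathbf G=g(t)\mathbf I$, and the best cubic estimator is*

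$$\hat{\boldsymbol\theta}_3=\hat{\boldsymbol\theta}_{\rm OLS}-\frac{\beta}{\sigma^2}(\mathbf F^\top\mathbf F)^{-1}\mathbf F^\top\mathbf r^{\circ3},\qquad\beta=\frac{\gamma_4}{D(t)}.\tag{6}$$

*If $p\ge2$ and $\gamma_4\ne0$, then $g_*<g(q-h)$.*

*Proof.* In the equiangular case $\mathbf Q\circ\mathbf Q=\ell\mathbf I+\mu\mathbf 1\mathbf 1^\top$. In the replicated case $\mathbf Q\circ\mathbf Q=(q-h)\mathbf I+h\mathbf H$, and $u_j=u_i$ whenever $H_{ij}\ne0$. Since $\mathbf Q\mathbf U=0$, both cases give $R_{iik}=tQ_{ik}u_i$ and $R_{iii}=qtu_i$.

By (5), the bilinear form of $\mathcal V$ then satisfies $\mathcal V(R,T)=K(t)\tau(T)$ for all $T$. So the maximum in (4) is attained at $\langle z,R\rangle/K(t)$ and equals $qt|z|^2/K(t)$. Thus $\mathbf G=g(t)\mathbf I$.

For any $\beta$, the estimator in (6) has $v=0$ and $T=-\beta\langle z,R\rangle$. As $\sum_iR_{iik}=0$, the proof of Lemma 1 shows that its covariance is the OLS covariance times

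$$1-2\beta\gamma_4qt+\beta^2qtD(t).\tag{7}$$

This equals $g(t)$ at the stated $\beta$. Finally, $\ell-(q-h)=h^2-\mu$ is positive for $p\ge2$. ∎

The estimator (6) is one scoring step from OLS for the PMM equation $\mathbf F^\top(\kappa\mathbf r-\mathbf r^{\circ3})=0$, with $\kappa-3\sigma^2=\sigma^2D(t)/\gamma_4$. When $p/N\to0$, this coefficient tends to that of [19] and $g(t)$ tends to (1).

For a general design we measure how far $R$ is from this special form. Put $\delta_i=H_{ii}-h$ and

$$\boldsymbol\eta=\mathbf Q\circ\mathbf Q-\ell\mathbf I-\mu\mathbf 1\mathbf 1^\top,\qquad B_{ik}=R_{iik}-\ell Q_{ik}u_i=\sum_j\eta_{ij}Q_{jk}u_j,$$

$$s_i=\lambda u_i-R_{iii}=\ell\delta_iu_i-B_{ii}.$$

Let $\|B\|^2=\sum_{i,k}|B_{ik}|^2$, $Y=\sum_i|s_i|^2$ and $\Lambda=\lambda p-\tau(R)=\sum_i\langle u_i,s_i\rangle$.

**Lemma 2 (Expansion about the cubed residuals).** *For real $a,b$ let $\mathcal Q=\Sigma_3+a\Sigma_2+b\Sigma_1$, $\kappa=1+a\ell+b\lambda$ and*

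$$\rho(T)=-a\sum_{i,k}\langle B_{ik},T_{iik}\rangle+b\sum_i\langle s_i,T_{iii}\rangle .$$

*(a) For every design and every $T\in\mathcal T^p$,*

$$2\kappa\tau(R+T)-\mathcal Q(R+T)=\kappa\lambda p-\Lambda-a(\|B\|^2+\ell^2|\delta|^2)-bY+2\rho(T)-\mathcal Q(T).\tag{8}$$

*Moreover $\Lambda\ge\Delta-|\delta|^2$.*

*(b) For an equileverage design, put $X=\sum_{i,j,k}\eta_{ij}\eta_{ik}H_{jk}^2$. Then*

$$\Lambda=\Delta,\qquad s_i=\sum_j\eta_{ij}H_{ij}u_j,\qquad\|B\|^2=h\Delta-X,\qquad 0\le Y\le hX\le h^2\Delta .$$

*Proof.* (a) By (5), $\mathcal Q(R,T)=\kappa\tau(T)-\rho(T)$ and $\Sigma_3(R)=\tau(R)$. Expand $\|B\|^2$ and $Y$, using $\sum_iH_{ii}Q_{ii}=pq-|\delta|^2$. This gives

$$\Sigma_2(R)=2\ell\tau(R)-\ell\lambda p+\ell^2|\delta|^2+\|B\|^2,\qquad\Sigma_1(R)=2\lambda\tau(R)-\lambda^2p+Y,$$

and (8) follows.

Next, $\tau(R)=\sum_iH_{ii}Q_{ii}^3-\sum_{i\ne j}H_{ij}^4$, and

$$\sum_{i\ne j}H_{ij}^4=\Delta+\mu pq-2\mu|\delta|^2.\tag{9}$$

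Therefore $\Lambda=\Delta+pq^3-\sum_iH_{ii}Q_{ii}^3-2\mu|\delta|^2$. The bound on $\Lambda$ follows because $\sum\delta_i=0$, $\mu\le1/4$, and the second derivative of $x(1-x)^3$ is at most $3/4$.

(b) Here $\delta=0$ and $\eta_{ii}=0$, which gives the first two identities. The third follows from $\|B\|^2=\operatorname{tr}\{\boldsymbol\eta(\mathbf Q\circ\mathbf H)\boldsymbol\eta\}$ and $\mathbf Q\circ\mathbf H=h\mathbf I-\mathbf H\circ\mathbf H$. It implies $X\le h\Delta$. Finally, with $\mathbf A_i=\sum_j\eta_{ij}u_ju_j^\top$ we have $s_i=\mathbf A_iu_i$ and $X=\sum_i\|\mathbf A_i\|_F^2$, so $Y\le hX$. ∎

Two consequences will be used repeatedly. First, define

$$\Psi=K\lambda p-\max_{T\in\mathcal T^p}\{2K\tau(T)-\mathcal V(T)\}.$$

Summing (4) over a basis gives $\operatorname{tr}\mathbf G^{-1}=p/g_*-\gamma_4^2\Psi/K^2$. Apply $x\ge2g_*-g_*^2/x$ and $\log(x/g_*)\ge1-g_*/x$ to the eigenvalues of $\mathbf G$. For every design this yields

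$$\operatorname{tr}\mathbf G\ge pg_*+\frac{\gamma_4^2\Psi}{D^2},\qquad\log\det\mathbf G\ge p\log g_*+\frac{\gamma_4^2\Psi}{KD}.\tag{10}$$

Second, summing (3) over a basis gives $\operatorname{tr}\mathbf G\le\sum_i|u_i+\gamma_4T_{iii}|^2+\mathcal V(T)$ for all $T\in\mathcal T^p$. Take $T=-\gamma_4R/D$, so that $u_i+\gamma_4T_{iii}=(Ku_i+\gamma_4^2s_i)/D$. Evaluate $\mathcal V(R)$ from (8) with $6\mathcal Q=\mathcal V$ and $6\kappa=K$. For an equileverage design the result is

$$\operatorname{tr}\mathbf G\le pg_*+\frac{\gamma_4^2}{D^2}\big(6\Delta+9\gamma_4\|B\|^2+\gamma_6Y\big).\tag{11}$$

## 4 Which design keeps the most reserve? An equiangular bound

The lower bound rests on a geometric inequality in which the error law plays no part. It is proved in Appendix A.

**Lemma 3 (Cubic forms on a tight frame).** *Let the design be equileverage and let $c>1$. Put $\mathcal F_c=\Sigma_3-c\Sigma_2+(c-1)\Sigma_1$ and $\kappa_c=1-c\ell+(c-1)\lambda$. Then*

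$$\mathcal F_c(T)\ge\kappa_c\{2\tau(T)-\lambda p\}+\epsilon\Delta\qquad\text{for all }T\in\mathcal T^p$$

*in each of two cases:*

*(a) $cq<1$, with $\epsilon=1-cq$;*

*(b) $c=9/5$ and $h\le9/20$, with $\epsilon=0.031$.*

**Theorem 1 (Equiangular bound).** *Let $\gamma_4\ge-6/5$. Every equileverage design satisfies*

$$\frac{3}{50}\,\frac{\gamma_4^2\Delta}{D^2}\;\le\;\operatorname{tr}\mathbf G-pg_*\;\le\;\big(6+9|\gamma_4|+|\gamma_6|\big)\frac{\gamma_4^2\Delta}{D^2}$$

*and*

$$\log\det\mathbf G\ge p\log g_*+\frac{3}{50}\,\frac{\gamma_4^2\Delta}{KD}.$$

*In particular, $\operatorname{tr}\mathbf G\ge pg_*$ and $\det\mathbf G\ge g_*^p$. If $\gamma_4\ne0$, equality holds in either if and only if the design is equiangular.*

*Proof.* Take $c=9/5$. Lemma 3 applies with $\epsilon=1/100$, by (a) if $h\ge9/20$ and by (b) otherwise. We have

$$\mathcal V=6\mathcal F_c+(9\gamma_4+6c)(\Sigma_2-\Sigma_1)+\nu_3\Sigma_1,\qquad 9\gamma_4+6c\ge0 .$$

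Since $T_{iii}=\sum_kQ_{ik}T_{iik}$, the Cauchy–Schwarz inequality gives $\Sigma_2\ge\Sigma_1/q$. Since $\sum_i|T_{iii}-\lambda u_i|^2\ge0$, we also have $\Sigma_1\ge\lambda(2\tau-\lambda p)$. Hence

$$\mathcal V(T)\ge\Big[6\kappa_c+\lambda\Big\{(9\gamma_4+6c)\frac hq+\nu_3\Big\}\Big]\{2\tau(T)-\lambda p\}+6\epsilon\Delta .$$

The square bracket equals $K$, so $\Psi\ge6\epsilon\Delta$, and (10) gives the lower bounds. The upper bound follows from (11) and Lemma 2(b). Proposition 1 gives equality when $\Delta=0$. ∎

**Corollary 1 (Breaking the tie).** *Let $\gamma_4\ge-6/5$ and $\gamma_4\ne0$, and suppose that some OLS-optimal $N$-run design is equiangular. Among the OLS-optimal designs, exactly the equiangular ones minimise $\det\mathrm{Cov}(\hat{\boldsymbol\theta}_3)$. If $\mathbf M_*\propto\mathbf I$, the same holds for the trace and the largest eigenvalue.*

*Proof.* All these designs have $\mathrm{Cov}(\hat{\boldsymbol\theta}_3)=\sigma^2N^{-1}\mathbf M_*^{-1/2}\mathbf G\mathbf M_*^{-1/2}$. Apply Theorem 1 and Proposition 1. ∎

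The optimal design is thus the same for light and heavy tails, and it can be chosen without knowing the cumulants. The kurtosis condition cannot be dropped from the bound.

**Proposition 2 (The kurtosis threshold).**

*(a) If $N\le2p$, the last two sentences of Theorem 1 hold for all $\gamma_4>-4/3$.*

*(b) For every law with $\gamma_4<-4/3$ there is an equileverage design with $N=2p$ and $\operatorname{tr}\mathbf G<pg_*$, hence also $\det\mathbf G<g_*^p$.*

*Proof.* (a) Repeat the proof of Theorem 1 with $c=\max(9/5,-3\gamma_4/2)<2$. Since $q\le1/2$, Lemma 3(a) applies.

(b) Let $p$ be a power of two. Let $\mathbf F$ stack $\mathbf I_p$ on an orthogonal matrix with entries $\pm p^{-1/2}$. On $\mathbf 1^\perp$, the matrix $\mathbf Q\circ\mathbf Q=\mathbf H\circ\mathbf H$ has the eigenvalue $0$ once and $1/4$ with multiplicity $N-2$. The corresponding eigenvalues of $\boldsymbol\eta$ are $-\ell$ and $\mu$, and $\boldsymbol\eta\mathbf 1=0$. As $p\to\infty$,

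$$\Delta=\ell^2+(N-2)\mu^2\to\tfrac1{16},\qquad X=\tfrac14(N-2)\mu^2\to0 .$$

So $\|B\|^2\to1/32$ and $Y\to0$. The bracket in (11) tends to $3/8+9\gamma_4/32$, which is negative. ∎

One could also sacrifice some least-squares information to gain more reserve. The next theorem, proved in Appendix B, identifies two regimes where this does not pay. It needs no lower bound on $\gamma_4$.

**Theorem 2 (Comparison with all designs).** *There is an absolute constant $\epsilon_0>0$, and for each error law a constant $h_0>0$, with the following properties.*

*(a) Suppose that $p/N\le h_0$ or that $|\gamma_4|+|\gamma_6|\le\epsilon_0$. In any regression model, every $N$-run design satisfies*

$$\det\mathrm{Cov}(\hat{\boldsymbol\theta}_3)\ge\det\{\sigma^2g_*(N\mathbf M_*)^{-1}\}.$$

*For $\gamma_4\neq0$, equality holds if and only if the design is OLS-optimal and equiangular.*

*(b) Every equileverage design satisfies*

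$$\operatorname{tr}\mathbf G=pg_*+\frac{\gamma_4^2\Delta}{D^2}\{6+O(p/N)\},$$

*with an implied constant that depends only on the law.*

**Remark 1 (Many runs).** Equiangular designs require $N\le p(p+1)/2$ when $p\ge2$ [13]. For larger $N$, part (b) and (9) show that the leading criterion is $\sum_{i,j}H_{ij}^4$. It equals $ph^2$ for a replicated design. By Sidel'nikov's inequality [15] it is at least $3ph^2/(p+2)$. Equality holds exactly when the vectors $u_i/\sqrt h$ have the fourth moments of the uniform law on the sphere.

**Corollary 2 (Proportionally many parameters).** *Let $\gamma_4\ge-6/5$ and $\gamma_4\ne0$. For equileverage designs with $N\to\infty$ and $1-p/N\to\bar q\in(0,1)$,*

$$\liminf\frac{\operatorname{tr}\mathbf G}{p}\ \ge\ 1-\frac{\bar q^{\,3}\gamma_4^2}{6+9\bar q^{\,2}\gamma_4+\bar q^{\,3}\gamma_6}.$$

*The ratio $\operatorname{tr}\mathbf G/p$ converges to this value if and only if $N^{-1}\sum_{i\ne j}H_{ij}^4\to0$.*

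*Proof.* The right side is the limit of $g_*$, and $D$ has a positive limit. By (9), the stated condition is equivalent to $\Delta/p\to0$. Apply both sides of Theorem 1. ∎

Replicated designs have $N^{-1}\sum_{i\ne j}H_{ij}^4=h^3q$ and so violate the condition. Designs with the same information matrix and the same error law therefore differ at first order in this regime.

At higher degrees we obtain the leading term near the Gaussian law. The proof is in Appendix C.

**Proposition 3 (Degrees above three).** *Fix $N$ and an odd $S\ge3$. Assume $\mathbb Ee^{2S}<\infty$ and put $\varepsilon=\max_{4\le j\le2S}|\gamma_j|$. There is $C=C(N,S)$ such that, for $\varepsilon\le1/C$, every design satisfies*

$$(1-C\varepsilon)\boldsymbol\Gamma\preceq\mathbf I-\mathbf G_S\preceq(1+C\varepsilon)\boldsymbol\Gamma,\qquad\boldsymbol\Gamma=\sum_{s=3,5,\dots,S}\frac{\gamma_{s+1}^2}{s!}\,\mathbf U^\top\mathbf Q^{\circ s}\mathbf U .$$

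For an equileverage design,

$$\operatorname{tr}(\mathbf U^\top\mathbf Q^{\circ s}\mathbf U)=pq^s-\sum_{i\ne j}H_{ij}^{s+1}.$$

The numbers $H_{ij}^2$ lie in $[0,h^2]$ and have a fixed sum. By convexity, equiangular designs maximise every term of $\operatorname{tr}\boldsymbol\Gamma$, and replicated designs minimise every term.

The subtracted sums are energies of the kind studied by Cohn and Kumar [4]. Their universally optimal line systems minimise the sum of every positive integer power of the squared cosines. Equally spaced lines in the plane and the 120 root lines of $E_8$ therefore also maximise $\operatorname{tr}\boldsymbol\Gamma$ among equileverage designs, at every degree.

## 5 Numerical illustration

### 5.1 Regression on the ball

For $\mathbf f(x)=x$ and $|x|\le1$, the OLS-optimal designs are the tight frames of unit vectors. Table 1 evaluates Proposition 1 for uniform errors ($\gamma_4=-6/5$, $\gamma_6=48/7$) and Laplace errors ($\gamma_4=3$, $\gamma_6=30$).

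**Table 1.** Equiangular designs improve on replicated ones for both light and heavy tails. The gain is $g(q-h)/g_*$, which is both the $D$- and the $A$-efficiency ratio. The last two rows use the limit in Corollary 2.

| $(N,p)$ | Uniform: $g_*$ | replicated | gain | Laplace: $g_*$ | replicated | gain |
|---|---|---|---|---|---|---|
| $(6,3)$ | 0.968 | 1 | 1.033 | 0.938 | 1 | 1.067 |
| $(14,7)$ | 0.961 | 1 | 1.040 | 0.934 | 1 | 1.071 |
| $(28,7)$ | 0.790 | 0.830 | 1.050 | 0.888 | 0.890 | 1.002 |
| $(126,21)$ | 0.664 | 0.693 | 1.045 | 0.876 | 0.877 | 1.001 |
| $N=2p\to\infty$ | 0.957 | 1 | 1.045 | 0.932 | 1 | 1.073 |
| $N=3p\to\infty$ | 0.868 | 0.918 | 1.058 | 0.901 | 0.908 | 1.008 |

For scale, the dose-varying example of [19], in a different model, has gains of $1.047$ under $A$ and $1.001$ under $D$.

### 5.2 Two-level factorial designs

Take an intercept and $k=p-1$ main effects on $[-1,1]^k$. The OLS-optimal designs are the two-level orthogonal arrays of strength two. Let $A_j$ be their generalised word counts [16]: the sum, over all sets of $j$ factors, of the squared mean of the product column. Expanding the fourth power of the row inner products, as in [18], gives

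$$N^2\sum_{i,j}H_{ij}^4=3p^2-2p+24(A_3+A_4).$$

So $\Delta$ is an increasing affine function of $A_3+A_4$. Word counts control the precision even though the model contains no interactions.

In the half fraction $2^{5-1}$ of resolution V, distinct rows of $\mathbf F$ have inner product $\pm2$. This design is equiangular, so Corollary 1 applies to it.

High resolution is not always favourable. Consider the resolution IV design for $N/2$ factors obtained by folding over a Hadamard matrix. Its residuals depend on the sums of errors over mirror pairs, and the errors of its main-effect estimates depend on the differences. Swapping the errors in every pair fixes the sums and reverses the differences. The main effects therefore have no reserve at any degree.

By contrast, take the constant column and $k$ random other columns of a normalised Hadamard matrix. For $i\ne j$, the quantity $NH_{ij}-1$ is a sum of $k$ draws without replacement from $N-1$ signs with total $-1$. Its fourth moment is at most that for draws with replacement [8, Theorem 4], which is $O(k^2)$. Some choice of columns thus has $\sum_{i\ne j}H_{ij}^4=O(1)$. Hence orthogonal arrays attain the limit in Corollary 2 for every $\bar q$.

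## 6 Discussion and limitations

**The estimator class.** The results concern equivariant polynomials with known moments. They do not cover the fully iterated PMM root or data-dependent coefficients. Exact knowledge of the coefficient is not needed for a gain: by (7), when $t>0$, any fixed coefficient strictly between zero and twice the optimal one improves on OLS.

**When there is a tie to break.** Polynomial regression in one dose has a unique $D$-optimal measure, so Corollary 1 adds nothing to the example of [19]. The results matter most in multifactor experiments with few runs per parameter.

**What remains open.** For $N>2p$ we have not proved Theorem 1 in general when $-4/3<\gamma_4<-6/5$. Outside the two regimes of Theorem 2, designs with unequal leverages are not covered. For $S\ge5$ we have only the leading term near the Gaussian law.

## 7 Conclusion

Designs that are equivalent for least squares leave different amounts of third-order information in their residuals. For symmetric unimodal errors, $g_*$ bounds the reduction attainable on every OLS-optimal design, and when $\gamma_4\ne0$ exactly the equiangular designs reach it. The difference between designs vanishes when $p/N\to0$, in agreement with the degeneracy dichotomy, and persists when $p/N$ has a positive limit.

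## Appendix A. Proof of Lemma 3

Use (8) with $a=-c$ and $b=c-1$, so that

$$\rho(T)=c\sum_{i,k}\langle B_{ik},T_{iik}\rangle+(c-1)\sum_i\langle s_i,T_{iii}\rangle .$$

By Lemma 2(b), it suffices to prove that for all $T\in\mathcal T^p$,

$$W(T):=2\rho(T)-\mathcal F_c(T)+c\|B\|^2-(c-1)Y\le(1-\epsilon)\Delta.\tag{A.1}$$

**Case (a).** The matrix $\mathbf Q\circ\mathbf Q$ is positive semidefinite, with non-negative entries and row sums $q$. Its eigenvalues $\omega_n$ therefore lie in $[0,q]$. Choose an orthonormal eigenbasis $x_n$ containing the normalised constant vector. It also diagonalises $\boldsymbol\eta$, with eigenvalues $\eta_n$ satisfying $\sum_n\eta_n^2=\Delta$. Put

$$T^{(n)}=\Big(\sum_ix_{ni}T_{iik}\Big)_k,\qquad B^{(n)}=\Big(\sum_ix_{ni}B_{ik}\Big)_k .$$

Since $\mathbf Q\circ\mathbf H=q\mathbf I-\mathbf Q\circ\mathbf Q$, we have $|B^{(n)}|^2=\eta_n^2(q-\omega_n)$.

The matrices $\mathbf Q\,\mathrm{diag}(x_n)\mathbf Q$ are mutually orthogonal, with squared Frobenius norms $\omega_n$. By (2), their inner products with the slice $(T_{ijk})_{i,j}$ are $T^{(n)}_k$. Thus $T^{(n)}=0$ when $\omega_n=0$, and Bessel's inequality gives

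$$\Sigma_3(T)\ge\sum_{\omega_n>0}\frac{|T^{(n)}|^2}{\omega_n}.$$

Also $\Sigma_2(T)=\sum_n|T^{(n)}|^2$ and $2\sum_i\langle s_i,T_{iii}\rangle-\Sigma_1(T)\le Y$. Maximising over each $T^{(n)}$ separately, we obtain

$$W(T)\le\sum_n\Big(\frac{c^2\omega_n}{1-c\omega_n}+c\Big)|B^{(n)}|^2=\sum_n\eta_n^2\,\frac{cq-c\omega_n}{1-c\omega_n}\le cq\,\Delta .$$

**Case (b).** Here we use the identity

$$\mathcal F_c(T)={\sum}'|T_{ijk}|^2+(3-c)\sum_{i\ne j}|T_{iij}|^2\tag{A.2}$$

and express $\rho$ through the entries that occur in it.

*Step 1 (rewriting $\rho$).* By (2), $\sum_{i,k}\langle B_{ik},T_{iik}\rangle=\sum_{i\ne j}\eta_{ij}\langle u_j,T_{iij}\rangle$. Two further instances of (2) are

$$hT_{iii}+\sum_{j\ne i}H_{ij}T_{iij}=0,\qquad hT_{iij}+H_{ij}T_{ijj}+\sum_{k\ne i,j}H_{ik}T_{ijk}=0\quad(i\ne j).$$

Use the first to eliminate $T_{iii}$ from $\rho$. Take the inner product of the second with $w\eta_{ij}u_j$, for a constant $w$, and subtract the sum over $i\ne j$. This gives

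$$\rho(T)=\sum_{i\ne j}\langle P_{ij},T_{iij}\rangle-w{\sum}'\langle\Theta_{ijk},T_{ijk}\rangle,$$

where

$$P_{ij}=(c-wh)\eta_{ij}u_j-w\eta_{ij}H_{ij}u_i-\frac{c-1}{h}H_{ij}s_i,\qquad\Theta_{ijk}=\eta_{ij}H_{ik}u_j .$$

Since $T$ is symmetric, $\Theta$ may be replaced by its average $\bar\Theta$ over the six permutations of the indices. By (A.2),

$$2\rho(T)-\mathcal F_c(T)\le\frac1{3-c}\sum_{i\ne j}|P_{ij}|^2+w^2{\sum}'|\bar\Theta_{ijk}|^2.\tag{A.3}$$

*Step 2 (the sum over pairs).* Put $\Omega=\sum_{i\ne j}\eta_{ij}^2H_{ij}^2$ and $d_i=\langle u_i,s_i\rangle=\sum_j\eta_{ij}H_{ij}^2$. Expanding the square and using $\sum_{j\ne i}H_{ij}^2=hq$,

$$\begin{aligned}\sum_{i\ne j}|P_{ij}|^2={}&(c-wh)^2h\Delta+\{w^2h-2w(c-wh)\}\Omega\\&+\frac{(c-1)^2q-2(c-1)(c-wh)}{h}\,Y+\frac{2w(c-1)}h\sum_id_i^2 .\end{aligned}$$

The Cauchy–Schwarz inequality gives $\sum_id_i^2\le hq\,\Omega$.

*Step 3 (the sum over triples).* For $i\ne j$ we have

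$$\sum_{k\ne i,j}H_{ik}^2=hq-H_{ij}^2,\qquad\sum_{k\ne i,j}H_{ik}H_{jk}=(1-2h)H_{ij}.$$

The inner products of $\Theta_{ijk}$ with its permutations, summed over distinct triples, are therefore as follows.

| Second factor | Sum |
|---|---|
| $\Theta_{ijk}$ | $h^2q\Delta-h\Omega$ |
| $\Theta_{kji}$ | $hX-h^3\Delta$ |
| $\Theta_{jik}$ | $(1-2h)\Omega$ |
| each of $\Theta_{ikj},\Theta_{jki},\Theta_{kij}$ | $Y-h\Omega$ |

Adding them,

$$6{\sum}'|\bar\Theta_{ijk}|^2=h^2(1-2h)\Delta+hX+3Y+(1-6h)\Omega .$$

*Step 4 (conclusion).* Set $c=9/5$ and $w=8/3$. Insert Steps 2 and 3 in (A.3), and use $\|B\|^2=h\Delta-X$. We obtain

$$W(T)\le\Big(\frac92h-\frac{184}{27}h^2+\frac{32}9h^3\Big)\Delta+\frac8{27}(24h-11)\,\Omega+\Big(\frac{32}{27}h-\frac95\Big)X+\Big(\frac{52}9-\frac{28}{15h}\Big)Y .$$

Let $h\le9/20$.

- The coefficient of $\Delta$ is increasing in $h$, since its derivative has negative discriminant. At $h=9/20$ it equals $0.969$.
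- The coefficient of $\Omega$ is negative.
- The sum of the last two terms is affine in $Y\in[0,hX]$. At $Y=0$ it is non-positive. At $Y=hX$ it equals $(188h/27-11/3)X\le0$.

Hence $W(T)\le0.969\,\Delta$, which is (A.1). ∎

## Appendix B. Proof of Theorem 2

*Step 1 (the reserve).* Use (8) with $6\mathcal Q=\mathcal V$, that is, $a=3\gamma_4/2$ and $b=(\gamma_6-\gamma_4^2)/6$. We have

$$\mathcal V\ge m\Sigma_3,\qquad|\rho(T)|\le\big(|a|\,\|B\|+|b|\sqrt Y\big)\Sigma_3(T)^{1/2},\qquad Y\le2\|B\|^2+2|\delta|^2 .$$

Maximising over $T$ gives

$$\Psi\ge6\Delta-6|\delta|^2-C_1(\|B\|^2+|\delta|^2).$$

Here $C_1$ depends only on $(\gamma_4,\gamma_6)$ and tends to zero with them.

Let $\Delta_j=\sum_{i\ne j}\eta_{ij}^2$. Then $\Delta_j\le\sum_{i\neq j}H_{ij}^4+(N-1)\mu^2\le1$, so $\sum_j\Delta_j^2\le\Delta$. Since $\mathbf Q$ is a contraction and $|\eta_{jj}|\le2|\delta_j|$,

$$\|B\|^2\le\sum_{i,j}\eta_{ij}^2H_{jj}\le h\Delta+\sum_j\delta_j\Delta_j+4|\delta|^2\le h\Delta+|\delta|\sqrt\Delta+4|\delta|^2 .$$

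For $\delta=0$ this gives $\Psi\ge(6-C_1h)\Delta$. Together with (10), (11) and Lemma 2(b), it proves part (b).

For a general design with $C_1h\le4$, it gives

$$\Psi\ge\Delta-C_2|\delta|^2,\qquad C_2=6+5C_1+C_1^2/4.\tag{B.1}$$

*Step 2 (the cost of unequal leverages).* This step is a form of Ball's determinant inequality [3]. Reparametrise so that $\mathbf M_*=\mathbf I$. Put $\mathbf A=\mathbf F^\top\mathbf F$ and $h_i=H_{ii}$. Then $u_i^\top\mathbf Au_i=|\mathbf f(x_i)|^2\le p$. Omitting zero rows, Jensen's inequality gives

$$\log\det\mathbf A=\sum_iu_i^\top(\log\mathbf A)u_i\le\sum_ih_i\log\frac p{h_i}=p\log N-\sum_ih_i\log\frac{h_i}h .$$

By Taylor's formula and $\sum_i\delta_i=0$,

$$\sum_ih_i\log\frac{h_i}h=\sum_i\delta_i^2\int_0^1\frac{1-s}{h+s\delta_i}\,ds\ge L|\delta|^2,\qquad L=\max\Big\{\frac12,\ \log\frac1h-1\Big\}.$$

The last inequality uses $h+s\delta_i\le\min(1,h+s)$.

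*Step 3 (conclusion).* Combine Step 2 with (10), (B.1) and $KD\ge m^2$:

$$\log\frac{\det\mathrm{Cov}(\hat{\boldsymbol\theta}_3)}{\det\{\sigma^2g_*(N\mathbf M_*)^{-1}\}}\ge\Big(L-\frac{\gamma_4^2C_2}{m^2}\Big)|\delta|^2+\frac{\gamma_4^2\Delta}{KD}.$$

The conditions $C_1h\le4$ and $L>\gamma_4^2C_2/m^2$ hold for a given law when $h$ is small. They hold for every $h$ when $|\gamma_4|+|\gamma_6|$ is small. This proves the inequality in (a).

If $\gamma_4\ne0$, equality forces $\delta=0$ and $\Delta=0$, and then $\det\mathbf A=\det(N\mathbf M_*)$. The $D$-optimal information matrix is unique, so the design is OLS-optimal. The converse is Proposition 1. ∎

## Appendix C. Proof of Proposition 3

Let $\mathcal K(x)=x^2/2+\sum_{j=4}^{2S}\gamma_jx^j/j!$. Define the symmetric-array-valued Appell polynomials $A_s(\mathbf e)$, $s\le S$, by the formal expansion

$$\exp\Big\{v^\top\mathbf e-\sum_i\mathcal K(v_i)\Big\}=\sum_s\frac{\langle A_s(\mathbf e),v^{\otimes s}\rangle}{s!}.$$

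The expression $\langle A_s(\mathbf e),v^{\otimes s}\rangle$ is a monic polynomial of degree $s$ in $v^\top\mathbf e$, with the parity of $s$. The odd polynomials of degree at most $S$ in the residuals are therefore

$$P=\sum_{s\text{ odd}}\langle A_s(\mathbf e),T_s\rangle,\qquad T_s\in\mathrm{Sym}^s(\ker\mathbf H).$$

Multiplying the generating function by $e_i$ and taking expectations gives $\mathcal K'(v_i)$, up to order $S$. Hence

$$\mathbb E\{(\mathbf Uz)^\top\mathbf e\;P\}=\sum_{s=3,5,\dots,S}\gamma_{s+1}\Big\langle T_s,\sum_i\langle z,u_i\rangle\,\mathbf Q_{i\cdot}^{\otimes s}\Big\rangle.\tag{C.1}$$

The term $s=1$ vanishes because $\mathbf Q\mathbf U=0$.

The expected product of the generating functions at $v$ and $v'$, up to order $S$ in each, is

$$\exp\sum_i\{\mathcal K(v_i+v_i')-\mathcal K(v_i)-\mathcal K(v_i')\}.$$

Its coefficients are polynomials in the cumulants, and it equals $\exp(v^\top v')$ when $\varepsilon=0$. Consequently

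$$\mathbb EP^2=\{1+O(\varepsilon)\}\sum_ss!\,\|T_s\|^2,\tag{C.2}$$

with a constant depending only on $N$ and $S$.

By orthogonal projection,

$$z^\top(\mathbf I-\mathbf G_S)z=\max_P\big[2\,\mathbb E\{(\mathbf Uz)^\top\mathbf e\,P\}-\mathbb EP^2\big].$$

The array paired with $T_s$ in (C.1) lies in $\mathrm{Sym}^s(\ker\mathbf H)$ and has squared norm $z^\top\mathbf U^\top\mathbf Q^{\circ s}\mathbf Uz$. By (C.2), the maximum is $\{1+O(\varepsilon)\}z^\top\boldsymbol\Gamma z$. ∎
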